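\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rank}{\operatorname{rank}}
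\newcommand{\mult}{\operatorname{mult}}
\newcommand{\Cr}{\operatorname{Cr}}
\newcommand{\Rachi}{\mathfrak{R}_{\mathsf{achi}}}
\newcommand{\Rlin}{\mathfrak{R}_{\mathsf{lin}}}
\newcommand{\Rorb}{\mathfrak{R}_{\mathsf{orb}}}
\newcommand{\Rmult}{\mathfrak{R}_{\mathsf{mult}}}

\begin{document}

\title{On the Linear Capacity Region of Individual Key Rates in Secure Aggregation with One Protected Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vector linear secure aggregation, a server computes $M$ linear combinations of the data of $K$ users over $\Fq$ and must learn nothing about certain others. Hu and Ulukus obtained a polyhedron of achievable individual key rates by time-sharing scalar linear schemes. We study how far linear schemes of arbitrary block length can enlarge it, when one combination is protected and $K-M\ge2$. The main tool is an action of Cremona transformations on such schemes. If $M(K-M)<2K$, we find the linear capacity region for all but an $O(1/q)$ fraction of instances, with $K$ fixed. Its corner points come from a finite Weyl group orbit, whose elements of block length one are the Hu--Ulukus vertices. If $M(K-M)\ge2K$, the number of corner points of a random instance grows without bound with $q$. We determine the region of an explicit eight-user instance over $\mathbb{F}_{19}$, and it has infinitely many. For MDS instances, the Hu--Ulukus region is optimal among linear schemes exactly in the Reed--Solomon case. For $K-M=3$, we describe the linear capacity region of every instance by plane curves. In that case, the recent proof of Nagata's conjecture implies that for $K\ge10$ the best symmetric linear key rate of a random instance over a large prime field tends to $1-1/\sqrt K$, against $1-2/K$ for time-sharing.
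\end{abstract}

\section{Introduction}
In secure summation, $K$ users mask their data with correlated keys so that a server learns the sum and nothing else. Zhao and Sun \cite{ZS} showed that every user then needs one key symbol per symbol of the sum. Yuan and Sun \cite{YS} introduced \emph{vector linear secure aggregation}, in which the server wants a linear function $\bF\bW$ of the data and only a second linear function $\bG\bW$ has to stay hidden. They found the least total key rate and left open how long the key of each user must be.

Hu and Ulukus \cite{HU} identified, by a rank-increment condition, the sets of users to which the keys can be confined. For each such set they gave a linear scheme on a single data symbol. Time-sharing yields a polyhedron $\Rachi$ with $0/1$ vertices, and they proved that these vertices are corner points of the capacity region. We know of no larger region in the literature.

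Coding over blocks can do better. Give five users distinct labels $\theta_k\in\Fq$. Let the server compute $\sum_kW_k$ and $\sum_k\theta_kW_k$, with $\sum_k\theta_k^3W_k$ protected. Every point of $\Rachi$ has sum rate at least $3$. Yet one key symbol per user is enough for two data symbols, which gives sum rate $5/2$ (Example~\ref{ex:1}).

In this work we study the limit of such gains for linear schemes and one protected combination. We attach $K+1$ points of a projective space to an instance, and show that a Cremona transformation of these points turns each linear scheme into one for the transformed instance, usually with another block length. This operation gives achievability and converse together. Applied to the schemes of \cite{HU}, it produces new corner points. Applied to the trivial bounds $R_k\ge0$, it produces new inequalities. For generic instances with $M(K-M)\le2K$, where $M=\rank\bF$, the two meet. We also decide which MDS instances allow no linear gain, and we treat all instances with $K-M=3$.

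The geometry that we use is known. The Weyl group action on point sets goes back to Coble \cite{DO}. The threshold $M(K-M)<2K$ is the one found by Mukai \cite{Mukai} and Castravet--Tevelev \cite{CT} for Hilbert's fourteenth problem, and in that range \cite[Thm.~2.7]{CT} shows that the orbit used below generates the effective cone of a blow-up of projective space. A hypersurface does not by itself give a scheme, which needs a matrix of linear forms with prescribed ranks. Our main step, Lemma~\ref{lem:cremona}, lifts the action to such matrices, in the spirit of reflection functors \cite{BGP}. For plane curves we use the classical construction of determinantal representations \cite{Beauville,KV}. Subspace configurations have also been used recently to find capacities in a different model, distributed linear computation \cite{Sun}.

\textit{Notation:} We write $[K]=\{1,\ldots,K\}$ and $x^+=\max(x,0)$. For $\cJ\subseteq[K]$, $\mathbf 1_{\cJ}$ is the indicator vector and $\br(\cJ)=\sum_{j\in\cJ}r_j$. Vector inequalities are entrywise. A form is a homogeneous polynomial, and $\mult_{\bp}f$ is the order of vanishing of $f$ at the vector $\bp$. A corner point is an extreme point. Constants in $O(\cdot)$ may depend on every parameter except $q$.

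\section{Problem Statement}
\subsection{System Model}
User $k\in[K]$ has data $W_k\in\Fq^{1\times L}$ and a key $Z_k\in\Fq^{1\times L_k}$. The matrix $\bW=[W_1;\ldots;W_K]$ is uniform. The keys are functions of a source key $Z_\Sigma$ that is independent of $\bW$. An \emph{instance} is a pair $\bF\in\Fq^{M\times K}$, $\bG\in\Fq^{1\times K}$ such that $\rank[\bF;\bG]=M+1$ and $\bF$ has no zero column. This is the case $N=1$ of \cite{HU}. We put
\begin{align}
n=K-M
\end{align}
and assume $n\ge2$. A \emph{random instance} is uniform among those with given $q,K,M$.

Let the columns of $\bB\in\Fq^{K\times n}$ be a basis of $\ker\bF$. Let $\bp_k$ be the $k$th row of $\bB$, and let $\bp_0=\bG\bB\neq\mathbf 0$. Then
\begin{align}
\sum_kF_{ik}\bp_k=\mathbf 0\ \ (i\in[M]),\qquad \sum_kG_k\bp_k=\bp_0. \label{eq:rel}
\end{align}
We call $P=(\bp_0,\ldots,\bp_K)$ the \emph{configuration} of the instance, and apply the following terms to both. Two configurations are \emph{equivalent} if they differ by a change of basis and nonzero scalings of the vectors. A configuration is \emph{MDS} if any $n$ of its $K+1$ vectors are independent. It is \emph{Reed--Solomon} if it is equivalent to
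\begin{align}
\bp_k=(a_k^{n-1},a_k^{n-2}b_k,\ldots,b_k^{n-1}),\quad 0\le k\le K, \label{eq:RS}
\end{align}
for distinct points $(a_k:b_k)$ of the projective line over $\Fq$.

\subsection{Communication Process}
User $k$ sends a function $X_k$ of $(W_k,Z_k)$. We require
\begin{align}
\text{[Correctness]}\quad&H(\bF\bW|X_{[K]})=0,\\
\text{[Security]}\quad&I(\bG\bW;X_{[K]}|\bF\bW)=0.
\end{align}
A scheme is \emph{linear} if $Z_\Sigma$ is a uniform vector over $\Fq$ and all maps $Z_\Sigma\mapsto Z_k$ and $(W_k,Z_k)\mapsto X_k$ are $\Fq$-linear. The block length $L$ and the lengths of $X_k$ and $Z_\Sigma$ are unrestricted.

\subsection{Key Rates}
The rate tuple $\bR$ of a scheme has entries $R_k=L_k/L$. The \emph{linear capacity region} $\Rlin$ is the closure of the set of rate tuples of linear schemes. The region $\Rachi\subseteq\Rlin$ of \cite{HU} is the convex hull of all $\bR\ge\mathbf 1_{\cI}$, where the column set $\cI$ satisfies $\rank[\bF_{\cI};\bG_{\cI}]=\rank\bF_{\cI}+1$.

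This condition says that some linear form vanishes at every $\bp_k$ with $k\in[K]\setminus\cI$, but not at $\bp_0$. For an MDS instance it means $|\cI|\ge M+1$, so that
\begin{align}
\Rachi=\Big\{\bR\ge\mathbf 0:\ \sum_k(1-R_k)^+\le n-1\Big\}. \label{eq:HU}
\end{align}

\section{Main Results}
We record a block length and $K$ key lengths as a \emph{type} $(L;\br)\in\mathbb{Z}^{K+1}$. For each $\cJ\subseteq[K]$ with $|\cJ|=n$, put $\alpha_{\cJ}=(1;\mathbf 1_{[K]\setminus\cJ})$ and define the linear involution
\begin{align}
\sigma_{\cJ}(L;\br)=(L;\br)+\big(\br(\cJ)-2L\big)\alpha_{\cJ}. \label{eq:sigma}
\end{align}
Let $\Gamma$ be the group generated by these maps. Let $\be_k=(0;\mathbf 1_{\{k\}})$, and let $\cO=\Gamma\be_K$ be the orbit of $\be_K$. Define $\Rorb$ as the closed convex hull of
\begin{align}
\{\bR:\ \bR\ge\br/L\text{ for some }(L;\br)\in\cO,\ L\ge1\}.
\end{align}
It depends only on $K$ and $M$.

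We use an explicit notion of genericity. Call $P$ \emph{$\cJ$-admissible} if $(\bp_j)_{j\in\cJ}$ is a basis in which no other vector of $P$ has a zero coordinate. The \emph{Cremona transform} $\Cr_{\cJ}P$ keeps this basis and replaces every other vector $\sum_jx_j\bp_j$, including $\bp_0$, by $\sum_jx_j^{-1}\bp_j$. An MDS configuration is admissible for every $\cJ$, and we call it \emph{$0$-generic}. It is \emph{$t$-generic} if, moreover, all its Cremona transforms are $(t-1)$-generic. It is \emph{$\infty$-generic} if it is $t$-generic for all $t$.

\begin{theorem}\label{thm:main}
Fix $K$ and $M$. For each $t$, a random instance is $t$-generic with probability $1-O(1/q)$. Furthermore:
\begin{enumerate}
\item[(a)] For each $(L;\br)\in\cO$ with $L\ge1$ there is a $t$ such that $\br/L$ is a corner point of $\Rlin$ for every $t$-generic instance. It is achieved with block length $L$ and has sum rate $M+1/L$.
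\item[(b)] If $Mn<2K$, then $\cO$ is finite, and there is a $t$ such that $\Rlin=\Rorb$ for every $t$-generic instance.
\item[(c)] If $Mn=2K$, then $\Rlin=\Rorb$ for every $\infty$-generic instance.
\item[(d)] If $Mn\ge2K$, then $\cO$ is infinite. The number of corner points of $\Rlin$ is infinite for every $\infty$-generic instance, and for a random instance it tends to infinity in probability as $q\to\infty$.
\end{enumerate}
The values of $t$ in (a) and (b) do not depend on $q$.
\end{theorem}

The schemes are built in Section~\ref{sec:cremona}, and Appendix~\ref{app:main} completes the proof.

\begin{remark}
Part (b) covers all $K\le7$, and all $K$ when $M\le2$. The elements of $\cO$ with $L=1$ are the vertices of \eqref{eq:HU}. For $n=3$ and $K=6,7,8$, the orbit corresponds to the $27$, $56$ and $240$ exceptional curves of a del Pezzo surface \cite{DO}. After removing the $K$ elements with $L=0$, we get $21$, $49$ and $232$ corner points, where $\Rachi$ has $15$, $21$ and $28$.
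\end{remark}

Without genericity, we can still say which MDS instances allow a gain.

\begin{theorem}\label{thm:RS}
An MDS instance satisfies $\Rlin=\Rachi$ if and only if it is Reed--Solomon.
\end{theorem}

The proof is in Appendix~\ref{app:RS}. The next bound holds for every instance. Let $\Rmult$ be the closure of the set of $\bR$ for which some nonconstant form $f$ over $\Fq$ in $n$ variables satisfies
\begin{align}
f(\bp_0)\neq0,\qquad R_k\ge1-\frac{\mult_{\bp_k}f}{\deg f}\quad(k\in[K]).
\end{align}

\begin{theorem}\label{thm:plane}
Every instance satisfies $\Rlin\subseteq\Rmult$. If $K-M=3$, then $\Rlin=\Rmult$.
\end{theorem}

Thus for $n=3$, where $\Rachi$ uses the lines that avoid $\bp_0$, linear schemes use exactly the plane curves that avoid $\bp_0$. The proof is in Sections~\ref{sec:frame} and~\ref{sec:curves}.

Let $R^*=\min\{R:(R,\ldots,R)\in\Rlin\}$. This is the individual key rate of \cite{YS}, restricted to linear schemes. To evaluate it we use Nagata's conjecture, proved in the 2026 preprint \cite{OpenAI}; see also \cite{Tevelev}. We need the following case:
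\begin{quote}
(N) For $K\ge10$ very general points of the complex projective plane, a nonzero form with multiplicity at least $m\ge1$ at each point has degree greater than $m\sqrt K$.
\end{quote}

\begin{corollary}\label{cor:nagata}
Fix $K\ge10$ and $M=K-3$. For a random instance, $R^*\to1-1/\sqrt K$ in probability as $q\to\infty$ through the primes.
\end{corollary}

The corresponding value for \eqref{eq:HU} is $1-2/K$. The proof is in Appendix~\ref{app:nagata}, and it is the only place where (N) is used.

\begin{remark}
All our schemes have communication rate $1$ and total key rate $1$, which are optimal by \cite{YS}. Our converses apply to linear schemes only. We do not determine the capacity region under nonlinear coding, nor the generic $\Rlin$ when $Mn>2K$ and $n\ge4$.
\end{remark}

\section{Illustrative Examples}
For distinct $\theta_1,\ldots,\theta_K\in\Fq$, put $\lambda_k=\prod_{l\neq k}(\theta_k-\theta_l)^{-1}$. Lagrange interpolation gives
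\begin{align}
\sum_k\lambda_k\theta_k^a=
\begin{cases}
0,&0\le a\le K-2,\\
1,&a=K-1,\\
\sum_k\theta_k,&a=K.
\end{cases}\label{eq:lag}
\end{align}

\begin{example}\label{ex:1}
Let $q\ge K=M+2L-1$. Let $\bF$ have the rows $(\theta_k^a)_k$ for $0\le a<M$, and let $\bG=(\theta_k^{M+L-1})_k$. From a uniform source key $S=(S_0,\ldots,S_{L-1})$, form
\begin{align}
Z_k=\lambda_k\sum_iS_i\theta_k^i,\quad X_k=W_k+Z_k(1,\theta_k,\ldots,\theta_k^{L-1}).
\end{align}
Put $\bX=[X_1;\ldots;X_K]$. By \eqref{eq:lag}, $\bF\bX=\bF\bW$ and $\bG\bX=\bG\bW+S\mathbf T$, where $T_{ij}=0$ for $i+j<L-1$ and $T_{ij}=1$ for $i+j=L-1$. So $\mathbf T$ is invertible. Since $\bX$ is independent of $S$, the scheme is secure.

The sum rate is $K/L$. Any $M$ columns of $\bF$ are independent, so every point of $\Rachi$ has sum rate at least $M+1$. The case $M=L=2$ is the one in the introduction. For $M=2L+1$, the sum rate falls from at least $K/2+2$ to $4$. No instance allows a gain by a factor above $K$, because every scheme has sum rate at least $1$ \cite{YS}.
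\end{example}

\begin{example}\label{ex:2}
Take $q=19$, $K=8$, $\theta=(0,1,2,3,4,5,6,17)$, and
\begin{align}
\bF=\begin{bmatrix}
1&\cdots&1\\
\theta_1&\cdots&\theta_8\\
\theta_1^2&\cdots&\theta_8^2\\
\theta_1^4&\cdots&\theta_8^4
\end{bmatrix},\quad
\bG=\begin{bmatrix}\theta_1^3&\cdots&\theta_8^3\end{bmatrix}.
\end{align}
The server computes the moments of orders $0,1,2,4$, and the third moment is protected.

\begin{claim}\label{claim}
This instance is $\infty$-generic.
\end{claim}

The proof is in Appendix~\ref{app:claim}. Here $Mn=16=2K$, so $\Rlin=\Rorb$ has infinitely many corner points. Three of them, computed from \eqref{eq:sigma}, are
\begin{gather*}
(0,0,0,1,1,1,1,1),\qquad \tfrac12(0,1,1,1,1,1,2,2),\\
\tfrac13(1,1,1,1,2,2,2,3).
\end{gather*}
The sum rates $4+1/L$ of the corner points approach $4$, whereas $\Rachi$ stops at $5$. In particular, time-sharing among linear schemes of bounded block length never gives all of $\Rlin$.
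\end{example}

\section{Achievability Proof}
\subsection{A Framework for Linear Block Schemes}\label{sec:frame}
Call $(L;\br)$ \emph{realizable} for $P$ if $L\ge0$ and some linear map $\bA:\Fq^n\to\Fq^{L\times L}$ satisfies
\begin{align}
\rank\bA(\bp_0)=L,\qquad\rank\bA(\bp_k)\le r_k\quad(k\in[K]).
\end{align}
We allow $L=0$, so $\be_k$ is realizable for every $P$. Realizable types are nonnegative. They are closed under addition, by taking block diagonal matrices. The next lemma is analogous to the description of linear repair schemes by dual codewords in \cite{GW}.

\begin{lemma}\label{lem:frame}
For $L\ge1$, a linear scheme with block length $L$ and key lengths $\br$ exists if and only if $(L;\br)$ is realizable. In that case the messages and the source key can have length $L$.
\end{lemma}

\begin{proof}
Given $\bA$, factor $\bA(\bp_k)=\bU_k\bV_k$ with $\bU_k\in\Fq^{L\times r_k}$. For a uniform $S\in\Fq^{1\times L}$, set
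\begin{align}
Z_k=S\bU_k,\qquad X_k=W_k+Z_k\bV_k.
\end{align}
By \eqref{eq:rel}, $\bF\bW=\bF\bX$ and $\bG\bW=\bG\bX-S\bA(\bp_0)$. As $\bW$ is uniform, $\bX$ is independent of $S$. So $\bG\bW$ is uniform given $\bX$, and the scheme is correct and secure.

Conversely, take a linear scheme, and let $\mathcal N$ be the kernel of $(\bW,Z_\Sigma)\mapsto X_{[K]}$. Correctness gives $\bF\mathbf w=\mathbf 0$ for all $(\mathbf w,z)\in\mathcal N$. Correctness and security give $H(\bG\bW|X_{[K]})=L$, so $(\mathbf w,z)\mapsto\bG\mathbf w$ maps $\mathcal N$ onto $\Fq^{1\times L}$. Choose a linear right inverse $s\mapsto(\mathbf w(s),z(s))$, and write the $k$th row of $\mathbf w(s)$ as $s\bA_k$. Then $\sum_kF_{ik}\bA_k=\mathbf 0$ for all $i$. Since the columns of $\bB$ span $\ker\bF$, there is a linear map $\bA$ with $\bA_k=\bA(\bp_k)$. It satisfies $\bA(\bp_0)=\sum_kG_k\bA_k=\mathbf I_L$.

Suppose that $z(s)$ gives user $k$ the zero key. Then that user encodes $s\bA_k$ with the zero key as the zero message. So $\mathcal N$ contains the point at which $W_k=s\bA_k$ and all other data and the source key are zero. Column $k$ of $\bF$ is nonzero, hence $s\bA_k=\mathbf 0$. Such $s$ form a subspace of codimension at most $r_k$, and therefore $\rank\bA_k\le r_k$.
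\end{proof}

In particular, $\Rlin$ is convex and closed under increasing coordinates. The lemma also gives the inclusion in Theorem~\ref{thm:plane}. The form $f=\det\bA$ has degree $L$, and $f(\bp_0)\ne0$. After constant row operations, $L-\rank\bA(\bp_k)$ rows of $\bA(\bx)$ vanish at $\bp_k$. Hence
\begin{align}
\mult_{\bp_k}f\ge(L-r_k)^+. \label{eq:mult}
\end{align}

\subsection{Encoding Matrices from Cremona Transformations}\label{sec:cremona}

\begin{lemma}\label{lem:cremona}
Let $P$ be $\cJ$-admissible. A type $\by$ is realizable for $P$ if and only if $\sigma_{\cJ}\by$ is realizable for $\Cr_{\cJ}P$.
\end{lemma}

\begin{proof}
Both maps are involutions, so one direction is enough. Let $\bA$ realize $\by=(L;\br)$, and use coordinates in the basis $(\bp_j)_{j\in\cJ}$. Factor $\bA(\bp_j)=\bU_j\bV_j$ with $\bU_j\in\Fq^{L\times r_j}$, and put $\rho=\br(\cJ)$. Place the $\bU_j$ side by side in $\bU\in\Fq^{L\times\rho}$, and stack the $\bV_j$ in $\bV\in\Fq^{\rho\times L}$. Then
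\begin{align}
\bA(\bx)=\bU\bD(\bx)\bV,\qquad\bD(\bx)=\operatorname{diag}(x_j\mathbf I_{r_j})_{j\in\cJ}.
\end{align}
Since $\bA(\bp_0)$ is invertible, $\bU$ and $\bV$ have rank $L$. Thus $L'=\rho-L\ge0$. Choose $\bU'\in\Fq^{\rho\times L'}$ with image $\ker\bU$, and $\bV'\in\Fq^{L'\times\rho}$ with kernel $\operatorname{im}\bV$. Define
\begin{align}
\bA'(\bx)=\bV'\bD(\bx)\bU'.
\end{align}
For $j\in\cJ$ we have $\rank\bA'(\bp_j)\le\rank\bD(\bp_j)=r_j$.

Now let $\bx$ have no zero coordinate, and let $\bx^{-1}$ be its entrywise inverse. The injective maps $\bD(\bx)\bV$ and $\bU'$ send $\ker\bA(\bx)$ and $\ker\bA'(\bx^{-1})$, respectively, onto the same space
\begin{align}
\ker\bU\cap\bD(\bx)\operatorname{im}\bV.
\end{align}
The two kernels therefore have equal dimension, and
\begin{align}
\rank\bA'(\bx^{-1})=\rank\bA(\bx)+\rho-2L.
\end{align}
Apply this to $\bp_0$ and to each $\bp_k$ with $k\in[K]\setminus\cJ$. It shows that $\bA'$ realizes $\sigma_{\cJ}\by$ for $\Cr_{\cJ}P$.
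\end{proof}

Let $\gamma\in\Gamma$ be a product of at most $t$ generators, and let $P$ be $t$-generic. Repeated use of Lemma~\ref{lem:cremona} gives a configuration $P^\gamma$ such that $\by$ is realizable for $P$ if and only if $\gamma\by$ is realizable for $P^\gamma$. Since $\be_K$ is always realizable, and realizable types are nonnegative, we obtain
\begin{align}
&\gamma^{-1}\be_K\text{ is realizable for }P, \label{eq:ach}\\
&\gamma\by\ge\mathbf 0\text{ for every }\by\text{ realizable for }P. \label{eq:conv}
\end{align}
Together with Lemma~\ref{lem:frame}, \eqref{eq:ach} supplies the schemes in Theorem~\ref{thm:main}. The converse will follow from \eqref{eq:conv}.

\subsection{Encoding Matrices from Plane Curves}\label{sec:curves}
We prove that $\Rmult\subseteq\Rlin$ when $n=3$. The construction is the classical one \cite{Beauville,KV}, applied on the normalization. We give the details because we need positive characteristic and the ranks at singular points.

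\begin{lemma}\label{lem:curve}
Let $f$ be a ternary form of degree $L\ge1$ over the algebraic closure $\overline{\mathbb F}_q$, with $f(\bp_0)\ne0$. There is an $L\times L$ matrix $\bA$ of linear forms over $\overline{\mathbb F}_q$ such that $\bA(\bp_0)$ is invertible and $\rank\bA(\bp)\le L-\mult_{\bp}f$ for all $\bp$.
\end{lemma}

\begin{proof}
Degrees and multiplicities add over factors. By taking block diagonal matrices, we may assume that $f$ is irreducible. Choose coordinates $(x_0,x_1,x_2)$ with $\bp_0=(1,0,0)$. Let $Y$ be the normalization of the curve $f=0$, and let $g$ be its genus.

The effective classes form a proper closed subset of $\operatorname{Pic}^{g-1}(Y)$. So some line bundle $\cE$ of degree $g-1$ has $H^0(\cE)=0$, and then $H^1(\cE)=0$ by Riemann--Roch. Consequently $H^1$ vanishes for every twist of $\cE$ by an effective divisor. Write $\cE(j)$ for the twist by $j$ times the pullback of a line. Then $V=H^0(\cE(1))$ has dimension $L$.

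Since $f(\bp_0)\neq0$, the sections $x_1,x_2$ have no common zero on $Y$. They give an exact sequence
\begin{align}
0\to\cE\to\cE(1)^{\oplus2}\to\cE(2)\to0,
\end{align}
and so $H^0(\cE(2))=x_1V\oplus x_2V$. Let the column $\mathbf v$ list a basis of $V$. Expanding $x_0\mathbf v$ gives constant matrices $\bA_1,\bA_2$ with
\begin{align}
\bA(\bx)\mathbf v=\mathbf 0\text{ on }Y,\quad\bA(\bx)=x_0\mathbf I_L+x_1\bA_1+x_2\bA_2. \label{eq:kernel}
\end{align}
In particular $\bA(\bp_0)=\mathbf I_L$.

The rank bound is trivial unless $\bp\ne\mathbf 0$ and $m=\mult_{\bp}f\ge1$. Choose a basis $\ell_0,\ell_1,\ell_2$ of linear forms, none identically zero on $Y$, with $\ell_0(\bp)=1$ and $\ell_1(\bp)=\ell_2(\bp)=0$. Let $D$ be the divisor of common zeros of $\ell_1$ and $\ell_2$ on $Y$. Its degree is the local intersection number of the curve with a general line through $\bp$, which is $m$.

On $D$ the section $\ell_0$ is invertible and $\bA(\bx)=\ell_0\bA(\bp)$. So \eqref{eq:kernel} gives $\bA(\bp)\,\mathbf v|_D=\mathbf 0$. As $\operatorname{div}(\ell_1)-D$ is effective, $H^1(\cE(1)(-D))=0$. Hence $V$ maps onto the $m$-dimensional space $H^0(\cE(1)|_D)$. In a basis of that space, $\mathbf v|_D$ is an $L\times m$ matrix of rank $m$. Thus $\rank\bA(\bp)\le L-m$.
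\end{proof}

The coefficients of $\bA$ lie in some $\mathbb F_{q^e}$. For $\bx\in\Fq^3$, regard $\bA(\bx)$ as an $\Fq$-linear map on $\mathbb F_{q^e}^L$. This multiplies the size and all ranks by $e$, so the rates are unchanged. Lemma~\ref{lem:frame} now finishes the proof of Theorem~\ref{thm:plane}.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textit{Random instances.} Choose $\bF$ uniformly among matrices of rank $M$, choose $\bB$ uniformly among bases of its kernel, and choose $\bG$ uniformly. Then $\bB$ is uniform among matrices of rank $n$, and $\bp_0$ is uniform and independent of $\bB$. The pair $(\bF,\bG)$ is an instance with probability $1-O(1/q)$. So the configuration of a random instance, in a random basis, is within total variation distance $O(1/q)$ of the uniform distribution on $(\Fq^n)^{K+1}$.

Let $\beta_t$ be the fraction of $(\Fq^n)^{K+1}$ that is not $t$-generic. Each of the $\binom{K+1}{n}$ determinants vanishes with probability at most $n/q$, so $\beta_0=O(1/q)$. Each $\Cr_{\cJ}$ is injective on its domain, so $\beta_t\le\beta_0+\binom Kn\beta_{t-1}$. Hence $\beta_t=O(1/q)$.

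In particular, $t$-generic instances exist for every $t$ when $q$ is large. By \eqref{eq:ach}, all elements of $\cO$ are nonnegative.

\textit{The orbit.} Consider the quadratic form
\begin{align}
Q(L;\br)=\sum_k(L-r_k)^2-(n-2)L^2.
\end{align}
We have $Q(\alpha_{\cJ})=2$, and the associated inner product of $(L;\br)$ with $\alpha_{\cJ}$ is $2L-\br(\cJ)$. So $\sigma_{\cJ}$ is the reflection in $\alpha_{\cJ}$, and it preserves $Q$. It also preserves $\br([K])-ML$, which vanishes at $\alpha_{\cJ}$. Every element of $\cO$ thus satisfies
\begin{align}
\br([K])=ML+1,\qquad Q(L;\br)=1. \label{eq:inv}
\end{align}
It follows that $\cO$ has finitely many elements for each $L$, and that distinct elements with $L\ge1$ give distinct points $\br/L$.

If $\cJ'$ arises from $\cJ$ by replacing $i$ with $j$, then $\sigma_{\cJ}\alpha_{\cJ'}=\be_i-\be_j$. So $\sigma_{\cJ}\sigma_{\cJ'}\sigma_{\cJ}$ is the reflection in $\be_i-\be_j$, which exchanges $r_i$ and $r_j$. Hence $\Gamma$ contains all permutations of the users. The orbit contains every $\be_k$ and also $\sigma_{[n]}\be_n=\be_n+\alpha_{[n]}$, so it spans $\mathbb R^{K+1}$.

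\textit{Part (a).} Write $(L;\br)=\gamma^{-1}\be_K$, with $\gamma$ a product of $t$ generators. Achievability is \eqref{eq:ach}, and the sum rate is given by \eqref{eq:inv}. By \eqref{eq:conv} and continuity, $\gamma(1;\bR)\ge\mathbf 0$ for all $\bR\in\Rlin$. Suppose that $\br/L$ is the midpoint of $\bR',\bR''\in\Rlin$. The nonnegative vectors $\gamma(1;\bR')$ and $\gamma(1;\bR'')$ add up to $2\be_K/L$, so both are multiples of $\be_K$. This forces $\bR'=\bR''=\br/L$.

\textit{Part (d).} Given $(L;\br)\in\cO$, let $\cJ$ index the $n$ largest entries of $\br$. If $Mn\ge2K$, then $\br(\cJ)\ge n(ML+1)/K>2L$, so $\sigma_{\cJ}$ increases $L$. Thus $\cO$ is infinite. The other assertions follow from (a) and the bound on $\beta_t$.

\textit{Parts (b) and (c).} By \eqref{eq:inv}, the numbers $L-r_k$ have sum $nL-1$ and sum of squares $(n-2)L^2+1$. The Cauchy--Schwarz inequality gives
\begin{align}
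(2K-Mn)L^2\le2nL+K-1.
\end{align}
In case (b), $L$ is therefore bounded and $\cO$ is finite. Since $\cO$ spans the space, $\Gamma$ is finite too, and we take $t=|\Gamma|$. In both cases, \eqref{eq:ach} and \eqref{eq:conv} now hold for every $\gamma\in\Gamma$. The first gives $\Rorb\subseteq\Rlin$. The second gives the reverse inclusion, by the following lemma.

\begin{lemma}
Let $Mn\le2K$. If a type $\by=(L;\br)$ with $L\ge1$ satisfies $\gamma\by\ge\mathbf 0$ for all $\gamma\in\Gamma$, then $\br/L\in\Rorb$.
\end{lemma}

\begin{proof}
The set $\Rorb$ is an intersection of half-spaces $\sum_ka_kR_k\ge b$ with all $a_k\ge0$. Fix one of them and an $\epsilon>0$, and define the linear function
\begin{align}
\phi(L';\br')=\sum_ka_kr'_k-(b-\epsilon)L'.
\end{align}
It suffices to show that $\phi(\by)\ge0$. On $\cO$ we have $\phi(L';\br')\ge\epsilon L'$, so $\phi$ attains a minimum on every nonempty subset of $\cO$. We may thus choose $\gamma\in\Gamma$ for which
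\begin{align}
\big(\phi(\gamma\be_K),\phi(\gamma\be_{K-1}),\ldots,\phi(\gamma\be_1)\big)
\end{align}
is lexicographically least. Put $\psi=\phi\circ\gamma$.

The transposition of users $i$ and $i+1$ fixes $\be_k$ for $k>i+1$. The map $\sigma_{[n]}$ fixes $\be_k$ for $k>n$ and sends $\be_n$ to $\be_n+\alpha_{[n]}$. Multiplying $\gamma$ on the right by these maps and using minimality, we get
\begin{align}
\psi(\be_1)\ge\cdots\ge\psi(\be_K)\ge0,\qquad\psi(\alpha_{[n]})\ge0. \label{eq:dom}
\end{align}

Start from $\gamma^{-1}\by$, where $\psi$ has the value $\phi(\by)$, and repeat the following step. Sort the key lengths in increasing order, and apply $\sigma_{[n]}$ if this lowers the block length. By \eqref{eq:dom}, neither operation increases $\psi$. All types reached are nonnegative, so the process stops at some $(L';\br')\ge\mathbf 0$ with $r'_1\le\cdots\le r'_K$ and $\br'([n])\ge2L'$. With $c_i=\br'([i])-(i-n)^+L'$, we have
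\begin{align}
(L';\br')=L'\alpha_{[n]}+\sum_{i<K}c_i(\be_i-\be_{i+1})+c_K\be_K. \label{eq:decomp}
\end{align}
Clearly $c_i\ge0$ for $i\le n$. For $i=n+m$ with $1\le m\le M$, the ordering gives $\br'([i])\ge2L'i/n$, and so
\begin{align}
c_i\ge\frac{L'}{n}\big(2(n+m)-mn\big).
\end{align}
The bracket is affine in $m$. It equals $2n$ at $m=0$ and $2K-Mn\ge0$ at $m=M$, so it is nonnegative. Now \eqref{eq:dom} and \eqref{eq:decomp} give $\phi(\by)\ge\psi(L';\br')\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:RS}}\label{app:RS}
Equivalent configurations have the same realizable types. Suppose that \eqref{eq:RS} holds and that $\bA$ realizes $(L;\br)$. Then $\det\bA(a^{n-1},\ldots,b^{n-1})$ is a nonzero binary form of degree $(n-1)L$. By \eqref{eq:mult} it vanishes to order at least $(L-r_k)^+$ at $(a_k:b_k)$. Hence $\sum_k(L-r_k)^+\le(n-1)L$, and $\Rlin=\Rachi$ by \eqref{eq:HU}.

For the other direction we use the Cauchy form of Reed--Solomon codes \cite{RS}. Let $P$ be MDS, take $\bp_1,\ldots,\bp_n$ as the basis, and put $P'=\Cr_{[n]}P$. No two of the vectors $\bp'_0,\bp'_{n+1},\ldots,\bp'_K$ are proportional, so their span has dimension at least two.

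\textbf{Case 1:} the dimension is at least three. Then $\bp'_0,\bp'_k,\bp'_l$ are independent for some $k,l>n$. So $(1;\mathbf 1_{[K]\setminus\{k,l\}})$ is realizable for $P'$. By Lemma~\ref{lem:cremona}, a type with $L=n-1$, with $r_j=1$ for $j\le n$, and with $r_k=r_l=n-2$ is realizable for $P$. It satisfies
\begin{align}
\sum_i(L-r_i)^+\ge n(n-2)+2>(n-1)L.
\end{align}
By \eqref{eq:HU}, $\Rlin\neq\Rachi$.

\textbf{Case 2:} the dimension is two. Then there are binary linear forms $\ell_1,\ldots,\ell_n$ and pairs $(a_k,b_k)$ such that $\bp'_k=(\ell_j(a_k,b_k))_j$ for $k\notin[n]$. By the MDS property, all $2\times2$ minors of $[\bp_0;\bp_K]$ are nonzero. The same then holds for $[\bp'_0;\bp'_K]$, so no two $\ell_j$ are proportional. Thus the products $h_j=\prod_{i\ne j}\ell_i$ are a basis of the binary forms of degree $n-1$. The vector $(h_j)_j$ is proportional to $\bp_k$ at $(a_k,b_k)$ for $k\notin[n]$, and to $\bp_i$ at the zero of $\ell_i$ for $i\in[n]$. These $K+1$ points of the line are distinct, since no two vectors of $P$ are proportional. Hence $P$ is Reed--Solomon.

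\subsection{Proof of Corollary~\ref{cor:nagata}}\label{app:nagata}
By Appendix~\ref{app:main}, we may take $\bp_0,\ldots,\bp_K$ independent and uniform in $\Fq^3$. Fix $m\ge1$. We bound $R^*$ from both sides with probability $1-O(1/q)$. Both bounds tend to $1-1/\sqrt K$ as $m\to\infty$.

\textit{Upper bound.} Let $d_1=\lceil(m+1)\sqrt K\rceil$. Since $\binom{d_1+2}2>K\binom{m+1}2$, some nonzero form of degree $d_1$ has multiplicity at least $m$ at $\bp_1,\ldots,\bp_K$. Choose it as a function of these vectors only. It vanishes at $\bp_0$ with probability at most $d_1/q$. Otherwise Theorem~\ref{thm:plane} gives $R^*\le1-m/d_1$.

\textit{Lower bound.} Let $d_0=\lfloor m\sqrt K\rfloor$. Multiplicity at least $m$ at the points $(1,a_k,b_k)$ imposes linear conditions on a form of degree $d_0$, and their coefficients are integer polynomials in the $a_k,b_k$. By (N), the matrix of conditions has a minor of order $\binom{d_0+2}{2}$ that is a nonzero polynomial. It stays nonzero modulo every large prime. By the Schwartz--Zippel lemma, the following holds with probability $1-O(1/q)$: all $\bp_k$ are nonzero, and every nonzero form with multiplicity at least $m$ at $\bp_1,\ldots,\bp_K$ has degree greater than $m\sqrt K$.

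We must also control forms whose degree grows with $q$. For this we use the Frobenius argument of Hochster and Huneke \cite{HH}. Let $f\neq0$ have degree $d$ and multiplicity at least $\mu\ge1$ at $\bp_1,\ldots,\bp_K$. Let $u$ be a power of $q$, and let $c=\lceil(m+1)u/\mu\rceil$. There is a unique expansion
\begin{align}
f^c=\sum_{\nu\in\{0,\ldots,u-1\}^3}\bx^\nu g_\nu^u, \label{eq:frob}
\end{align}
and the $g_\nu$ are forms of degree at most $cd/u$, not all zero.

Let $\ell_1,\ell_2$ be independent linear forms vanishing at $\bp_k$. Then $f^c$ lies in the ideal $(\ell_1,\ell_2)^{(m+1)u}$. Each monomial generator of this ideal is divisible by some $(\ell_1^i\ell_2^{m-i})^u$, so $f^c=\sum_ih_i(\ell_1^i\ell_2^{m-i})^u$ for polynomials $h_i$. Expand each $h_i$ as in \eqref{eq:frob}. Uniqueness shows that every $g_\nu$ lies in $(\ell_1,\ell_2)^m$.

This holds for all $k$, so $cd/u>m\sqrt K$. Letting $u\to\infty$ gives $\mu/d\le(m+1)/(m\sqrt K)$. By Theorem~\ref{thm:plane}, $R^*\ge1-(m+1)/(m\sqrt K)$.

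\subsection{Proof of Claim~\ref{claim}}\label{app:claim}
Call $\theta\in\mathbb F_{19}^8$ \emph{good} if its entries are distinct, their sum is zero, and no four of them have sum zero. The tuple in Example~\ref{ex:2} is good. Its sum is $38$, any four of $0,\ldots,6$ have a sum between $6$ and $18$, and the remaining quadruples are complements of these.

For good $\theta$, let $P(\theta)$ consist of $\bp_0=(0,0,0,1)$ and $\bp_k=(1,\theta_k,\theta_k^2,\theta_k^4)$. By \eqref{eq:lag}, in Example~\ref{ex:2} we may take the rows of $\bB$ to be $\lambda_k\bp_k$, and then $\bG\bB=\bp_0$. So that instance is equivalent to $P(\theta)$.

Each $P(\theta)$ is MDS. Indeed, a determinant that involves $\bp_0$ is a Vandermonde determinant up to sign, and any other is a Vandermonde determinant times the sum of the four labels. Cremona transforms respect equivalence. It therefore suffices to show that $\Cr_{\cJ}P(\theta)$ is equivalent to $P(\theta')$ for a good $\theta'$.

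Put $s=\theta(\cJ)\ne0$. For $j\in\cJ$, the monic quartic
\begin{align}
(x-\theta_j+s)\prod_{i\in\cJ\setminus\{j\}}(x-\theta_i)
\end{align}
has no cubic term, so its coefficients define a linear form on $\mathbb F_{19}^4$. Use these four forms as coordinates. Then, up to scaling, the $\bp_j$ with $j\in\cJ$ are the unit vectors, $\bp_0=(1,1,1,1)$, and
\begin{align}
\bp_k=\Big(\frac{\theta_k-\theta_j+s}{\theta_k-\theta_j}\Big)_{j\in\cJ},\qquad k\in[8]\setminus\cJ. \label{eq:coord}
\end{align}
Set $\theta'_j=\theta_j-s/2$ for $j\in\cJ$, and $\theta'_k=\theta_k+s/2$ for $k\notin\cJ$. Then $\theta'(\cJ)=-s$ and $\theta'_k-\theta'_j=\theta_k-\theta_j+s$. So replacing $\theta$ by $\theta'$ inverts every entry of \eqref{eq:coord}, as required.

It remains to check that $\theta'$ is good. Its sum is zero. Its entries are distinct, because differences within $\cJ$ or within its complement are unchanged, while $\theta_k-\theta_j+s$ is a sum of four distinct entries of $\theta$. If a quadruple $\cI$ meets $\cJ$ in four, three or two elements, then $\theta'(\cI)$ is, respectively, $-s$, a difference of two distinct entries of $\theta$, or $\theta(\cI)$. None of these is zero, and the other quadruples are their complements. This proves the claim.

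\end{document}
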